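# Jointly Trained Patch-level Routing Provably Needs Superlinearly Many Experts and Can Lose to Convolutional Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

In a patch-level mixture-of-experts (pMoE), each of $k$ experts selects $l$ of the $n$ input patches. The known sample-efficiency guarantee for training routers and experts jointly assumes that some router comes to select the class-discriminative patch. We determine the cost of removing this assumption. Let $\rho$ bound the correlation between discriminative and irrelevant patterns. In the worst case, $K=\tilde\Theta\big((n/l)^{(1+\rho)/(1-\rho)}\big)$ experts are necessary and sufficient, and we identify $K$ up to a constant factor. The lower bound holds for every width, learning rate and sample size. For wide networks, we also show that joint training has sample complexity $\tilde\Theta(l^2K)$, against $\tilde\Theta(n^2)$ for a convolutional neural network (CNN). In that regime, joint training saves a power of $n/l$ in samples when $\rho<1/3$ and loses one when $\rho>1/3$, however many experts are used.

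## 1 Introduction

Sparse mixture-of-experts (MoE) layers reduce the cost of a network by giving each sub-network a small part of the input (Shazeer et al., 2017). In pMoE with expert-choice routing (Zhou et al., 2022), every expert has a router that picks $l$ of the $n$ patches. Chowdhury et al. (2023) analyzed this layer on data in which one patch determines the label. Their bounds ask for order $n^8$ samples for a CNN and order $k^4l^6$ samples for a jointly trained pMoE.

This comparison has two gaps. First, the joint-training bound assumes that routers end up selecting the discriminative patches (their Assumption 4.4). They note that more experts make this easier, and leave the proof open. Second, as they point out, both bounds are only sufficient conditions. We therefore ask:

> *How many experts and samples does joint training need when the routers must find the discriminative patch themselves?*

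The answer depends on the largest correlation $\rho\in[0,1)$ between discriminative and irrelevant patterns, which they call $\delta_r$. Define

$$\beta=\frac{1+\rho}{1-\rho},\qquad L=\log\frac{en}{l},\qquad K=\Big(\frac nl\Big)^{\beta}L^{-(\beta-1)/2}.$$

Our results are the following.

**1. The number of experts, up to a constant factor.** Expected error $\epsilon$ takes $\Theta(K\log(1/\epsilon))$ experts. With $o(K)$ experts, joint training can stay at chance forever on data that two routers could handle perfectly.

**2. An unconditional guarantee for joint training.** With enough experts and neurons, $\tilde O(l^2K/\epsilon)$ samples suffice. The bound does not grow with the dimension, the number of irrelevant patterns, or the number of experts.

**3. A matching sample lower bound and a transition at $\rho=1/3$.** For wide networks, the ratio of the CNN's sample complexity to that of joint training is $\tilde\Theta\big((n/l)^{(1-3\rho)/(1-\rho)}\big)$. Up to logarithms, the saving never exceeds $n/l$.

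## 2 Related Works

**Mixture-of-Experts.** Chen et al. (2022) and Kawata et al. (2025) analyze gradient training with sample-level routing. Liao and Kyrillidis (2025) treat soft routing. Ghosh et al. (2026) give minimax rates for MoE regression, which do not address whether training finds a good router.

The closest result to our expert lower bound is due to Chowdhury et al. (2024). For orthonormal patterns and a prescribed fine-tuning schedule, they show that a router which rarely selects the relevant token continues to do so. Yoon et al. (2026) emphasize that unselected routes receive no gradient. Neither work determines how many experts are needed.

**Optimization and generalization analyses of neural networks.** Our upper bound combines linearization (Jacot et al., 2018), the expansion of the ReLU kernel in monomials (Arora et al., 2019), and the perceptron argument (Novikoff, 1962), which Ji and Telgarsky (2020) adapted to wide networks. Karp et al. (2021) show that background patches can defeat convolutional kernels. Our contribution is the exact order of the margin that hard routing leaves, with a matching lower bound.

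**Random linear selection.** The exponent $\beta$ comes from an equicorrelated Gaussian orthant probability. Pinasco et al. (2020) estimated it up to logarithms, using an identity of Steck (1962). Prabhu and Woodruff (2024) hide points from non-adaptive nearest-neighbor queries by surrounding them with other points. We use a similar shield, built to survive training.

## 3 Problem Formulation

An input $x$ has $n$ unit-norm patches $x^{(j)}\in\mathbb R^d$ and a label $y\in\{\pm1\}$. The learner receives $N$ i.i.d. samples. The error of parameters $\theta$ is $\mathrm{err}(\theta)=\mathbb P[yf(\theta,x)\le0]$.

Positive constants $c,C$ depend only on $\rho$ and may change between lines. A tilde hides logarithmic factors.

### 3.1 Neural Network Models

We use the models of Chowdhury et al. (2023), with $m$ neurons in total:

$$f(\theta,x)=\lambda\sum_{s=1}^k\sum_{j\in J_s(x)}G_{j,s}(x)F_s(x^{(j)}),\qquad F_s(z)=\sum_{r=1}^{m/k}a_{r,s}\,\mathrm{ReLU}(\langle w_{r,s},z\rangle).$$

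(I) **Joint-training pMoE.** Here $\lambda=1/l$. The set $J_s(x)$ indexes the $l$ largest scores $\langle w_s,x^{(j)}\rangle$, with ties broken by position. The gates $G_{j,s}$ are the softmax of these $l$ scores.

(II) **CNN.** Here $\lambda=k=1$, $J_1=[n]$ and $G_{j,1}=1/n$.

### 3.2 Training Algorithms

The weights are initialized independently as $a_{r,s}\sim\mathcal N(0,1)$, $w_{r,s}\sim\mathcal N(0,I/m)$ and $w_s\sim\mathcal N(0,\sigma_r^2I)$. We allow any $0<\sigma_r\le1/(2n)$, which covers the scale used by Chowdhury et al. (2023). Their algorithm fixes the $a_{r,s}$ and trains the other weights by stochastic gradient descent (SGD) on the logistic loss, with a common learning rate. The router gradient is

$$\nabla_{w_s}f=\lambda\sum_{j,j'\in J_s(x)}G_{j,s}G_{j',s}F_s(x^{(j)})\,\big(x^{(j)}-x^{(j')}\big).\tag{1}$$

Our lower bounds concern two classes of methods.

(I) **Difference-based training.** Each step replaces $w_s$ by a positive multiple of itself plus a linear combination of differences $x^{(j)}-x^{(j')}$. Each such pair must have been selected together by router $s$, at the current or an earlier step. The coefficients and all expert updates are arbitrary. By (1), this includes SGD with any loss of the output, any learning rates, any batch sizes and any number of passes. Momentum and multiplicative weight decay are also allowed.

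(II) **The wide regime.** The updates have the form

$$\theta_{t+1}=\theta_t+\frac1{\lambda^2m}\sum_{i}\alpha_{t,i}\nabla_\theta f(\theta_t,x_i),\qquad\sum_{t,i}|\alpha_{t,i}|\le\Lambda,\tag{2}$$

where $\Lambda\ge1$ and $m$ exceeds a fixed polynomial in $k,n,K,N,\Lambda,1/\sigma_r$. For the CNN, $K$ and $\sigma_r$ are omitted. The coefficients may depend on the training data and the initialization.

Logistic SGD with learning rates $\eta_t$ has the form (2) whenever $\lambda^2m\sum_t\eta_t\le\Lambda$. The guarantees of Chowdhury et al. (2023) are stated for all sufficiently large $m$, with $\eta=O(1/m)$, so their range includes this regime.

## 4 Theoretical Results

### 4.1 Key Findings At-a-glance

**(I) Correlated patches hide the discriminative pattern.** A random router that scores this pattern highly also scores its neighbors highly. The probability of selecting it can fall from about $l/n$ to about $1/K$.

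**(II) Training need not repair a miss.** A router that selects only irrelevant patches can be confined to directions that never expose the discriminative one.

**(III) Additional experts do not improve the rate.** In the wide regime, only about a $1/K$ fraction of the experts may carry signal, each with a gate of about $1/l$. The resulting margin has order $1/(l\sqrt K)$, against $1/n$ for the CNN.

### 4.2 Data Model Assumptions and Rationale

Let $o_1,o_2$ be unit vectors with $\delta_d=\langle o_1,o_2\rangle\in(-1,1)$. The label is uniform. A uniformly random position holds the discriminative pattern $o_y$, which means $o_1$ if $y=+1$ and $o_2$ if $y=-1$. The other $n-1$ patches form the *background*, whose joint law does not depend on $y$. Every background patch $q$ satisfies $|\langle q,o_1\rangle|,|\langle q,o_2\rangle|\le\rho$. Put

$$\delta=1/\big(1-\max(\delta_d^2,\rho^2)\big).$$

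Chowdhury et al. (2023) also require the background patches to lie in $p$ sets of small diameter. Our upper bound does not need this. The distributions in Theorems 2 and 5 satisfy it, with polynomially many singleton sets and $\delta_d=0$.

### 4.3 Main Theoretical Results

#### 4.3.1 Required Number of Experts

**Lemma 1 (Selection by a random router).** *On every input, a randomly initialized router selects $o_y$ with gate at least $1/(el)$ with probability at least $c/K$. If $n\ge5l$, there is an input on which it selects $o_y$ with probability at most $C/K$.*

The next theorem makes the initial miss permanent.

**Theorem 2 (Expert lower bound).** *Let $n\ge5l$. There is a distribution with $d=O(n/l)$, whose inputs have pairwise distinct patches, for which the following holds for every $k$ and $m$. With probability at least $e^{-Ck/K}$ over the initialization, every difference-based method has error at least $1/2$ at every iteration, and no router ever selects $o_1$ or $o_2$.*

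Thus Assumption 4.4 of Chowdhury et al. (2023) can fail with probability $1-o(1)$ whenever $k=o(K)$. At $\rho=1/2$, for example, about $(n/l)^3$ experts are needed. On the same distribution, the two routers $\pm(o_1-o_2)$, which are the directions sought by separate training, rank the discriminative patterns first.

When $\delta_d=0$ we have $\beta=(1+\rho)^2\delta$. The model size in an unconditional guarantee therefore cannot be polynomial jointly in $n/l$ and $\delta$.

Theorem 2 uses the form of the gate. If each class may have many discriminative patterns, the same threshold binds every gate and every training method.

**Theorem 3 (Lower bound for all router weights).** *Let $\rho>0$ and $n\ge5l$. There is a distribution with $\tilde O(Kn/l)$ discriminative patterns per class and the following properties. Each input contains one discriminative pattern, and the background is independent of the label. Each discriminative pattern has absolute inner product at most $\rho$ with every other pattern. For all nonzero $w_1,\dots,w_k$, every classifier that depends only on the selected patches has error at least $1/2-Ck/K$.*

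By Lemma 1, $O(K)$ random routers already select the discriminative patch on most of these inputs. In the worst case, optimizing linear routers saves only a constant factor in their number.

#### 4.3.2 Generalization Guarantee without a Router Assumption

**Theorem 4 (Upper bound).** *Take any distribution in the data model and any $N\ge2$. Run one pass of SGD with batch size one and $\eta=1/(\lambda^2m)$, in the wide regime with $\Lambda=N$. Let $\tau$ be uniform on $\{0,\dots,N-1\}$. Joint-training pMoE satisfies*

$$\mathbb E\,\mathrm{err}(\theta_\tau)\le Ce^{-ck/K}+C\,\frac{l^2K\,(\delta\log 2l)^{3/2}\log N}{N}.$$

*The CNN satisfies $\mathbb E\,\mathrm{err}(\theta_\tau)\le Cn^2(\delta\log2n)^{3/2}(\log N)/N$.*

For comparison, the earlier conditional bound is $\tilde O(k^4l^6p^{12}\delta^6/\epsilon^{16})$ samples. Theorem 2 forces $k=\Omega(K)$ in that bound in the worst case.

#### 4.3.3 Required Number of Samples

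**Theorem 5 (Sample lower bound).** *Let $n\ge5l$. There is a distribution on which, for every $k$, every wide-regime run of joint-training pMoE with $1\le N\le c\,l^2K/L^2$ has expected error at least $1/7$. There is also a distribution on which the same holds for the CNN with $1\le N\le cn^2$.*

Theorems 2, 4 and 5 together give the following.

**Corollary 6.** *Fix $\rho$, let $n\ge5l$, and take the worst case over distributions with $|\delta_d|\le\rho$.*

*(a) For $\epsilon\le1/4$, the least number of experts with which joint SGD can reach expected error $\epsilon$ is $\Theta(K\log(1/\epsilon))$.*

*(b) In the wide regime, with $k$ chosen optimally, the sample complexities of joint-training pMoE and the CNN for expected error $1/10$ are*

$$N_J=\tilde\Theta\Big(n^2\,(n/l)^{\frac{3\rho-1}{1-\rho}}\Big),\qquad N_C=\tilde\Theta(n^2).$$

**Table 1.** Worst-case costs at constant error, up to logarithms. Sample counts refer to the wide regime.

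| $\rho$ | Experts | pMoE samples | CNN samples |
|---|---|---|---|
| $0$ | $n/l$ | $nl$ | $n^2$ |
| $1/3$ | $(n/l)^2$ | $n^2$ | $n^2$ |
| $1/2$ | $(n/l)^3$ | $n^3/l$ | $n^2$ |
| $4/5$ | $(n/l)^9$ | $n^9/l^7$ | $n^2$ |

## 5 Conclusion

Finding the discriminative patch costs a jointly trained pMoE $\Theta(K)$ experts in the worst case. For wide networks, this cost cancels the sample advantage over the CNN at $\rho=1/3$ and reverses it beyond.

The expert lower bound holds at every width. The sample lower bound is proved only in the wide regime, where routers keep their initial selections. Whether faster router learning reduces the sample complexity once $k\ge CK$ remains open. We have not optimized the polynomial width in Theorem 4.

## References

- Arora, S., Du, S., Hu, W., Li, Z., and Wang, R. Fine-grained analysis of optimization and generalization for overparameterized two-layer neural networks. ICML, 2019.
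- Boucheron, S., Bousquet, O., and Lugosi, G. Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics*, 9, 2005.
- Chen, Z., Deng, Y., Wu, Y., Gu, Q., and Li, Y. Towards understanding mixture of experts in deep learning. arXiv:2208.02813, 2022.
- Chowdhury, M. N. R., Zhang, S., Wang, M., Liu, S., and Chen, P.-Y. Patch-level routing in mixture-of-experts is provably sample-efficient for convolutional neural networks. ICML, 2023.
- Chowdhury, M. N. R., Wang, M., El Maghraoui, K., Wang, N., Chen, P.-Y., and Carothers, C. A provably effective method for pruning experts in fine-tuned sparse mixture-of-experts. ICML, 2024.
- Davidson, K. and Szarek, S. Local operator theory, random matrices and Banach spaces. In *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.
- Ghosh, S., Nguyen, H., and Rinaldo, A. Sparsity saves compute, not samples. arXiv:2610.15039, 2026.
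- Jacot, A., Gabriel, F., and Hongler, C. Neural tangent kernel. NeurIPS, 2018.
- Ji, Z. and Telgarsky, M. Polylogarithmic width suffices for gradient descent to achieve arbitrarily small test error with shallow ReLU networks. ICLR, 2020.
- Karp, S., Winston, E., Li, Y., and Singh, A. Local signal adaptivity. NeurIPS, 2021.
- Kawata, R., Matsutani, K., Kinoshita, Y., Nishikawa, N., and Suzuki, T. Mixture of experts provably detect and learn the latent cluster structure in gradient-based learning. ICML, 2025.
- Liao, F. and Kyrillidis, A. Guided by the experts. arXiv:2510.07205, 2025.
- Novikoff, A. On convergence proofs on perceptrons. *Symposium on the Mathematical Theory of Automata*, 1962.
- Pinasco, D., Smucler, E., and Zalduendo, I. Orthant probabilities and the attainment of maxima on a vertex of a simplex. arXiv:2004.04682, 2020.
- Prabhu, M. and Woodruff, D. Learning multiple secrets in Mastermind. arXiv:2409.06453, 2024.
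- Shazeer, N., et al. Outrageously large neural networks. ICLR, 2017.
- Steck, G. P. Orthant probabilities for the equicorrelated multivariate normal distribution. *Biometrika*, 49, 1962.
- Yoon, Y., Wang, S., Chen, W., and Ok, J. When are experts misrouted? arXiv:2605.07260, 2026.
- Zhou, Y., et al. Mixture-of-experts with expert choice routing. NeurIPS, 2022.

## Appendix A. Preliminaries

Write $Q$ for the standard Gaussian upper tail and $f_0=f(\theta_0,\cdot)$. Since $L\le n/l$, we have $K\ge n/l$.

**Kernel features.** Let

$$\Gamma(u)=\frac u4+\frac{u\arcsin u}{2\pi}=\sum_{i\ge1}\kappa_iu^i.$$

The coefficients are nonnegative and sum to $1/2$. The arcsine series gives $\kappa_i\ge ci^{-3/2}$ for even $i$. For unit $z,z'$ and isotropic Gaussian $w$,

$$\Gamma(\langle z,z'\rangle)=\langle z,z'\rangle\,\mathbb P[\langle w,z\rangle\ge0,\ \langle w,z'\rangle\ge0].$$

Set $\phi(z)=(\sqrt{\kappa_i}\,z^{\otimes i})_{i\ge1}$, so that $\langle\phi(z),\phi(z')\rangle=\Gamma(\langle z,z'\rangle)$. Using the *initial* routers, define

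$$\Phi(x)=\frac1{\sqrt k}\Big(\sum_{j\in J_s(x)}G_{j,s}(x)\phi(x^{(j)})\Big)_{s\le k}.$$

Then $\|\Phi(x)\|^2\le1/2$.

**Centers.** For the lower bounds, let $M=\lfloor(n-1)/(4l)\rfloor$. When $n\ge5l$, we have $M\ge1$ and $M\asymp n/l$. Take orthonormal vectors $o_1,o_2,e_{b,i}$ for $b\in\{1,2\}$ and $i\le M$. The $2M$ *centers* are

$$\mu_{b,i}=\rho\,o_b+\sqrt{1-\rho^2}\,e_{b,i}.$$

## Appendix B. Proof Sketch

**Step 1 (Shielding).** The best center outranks both discriminative patterns with probability $1-O(1/K)$.

**Step 2 (Trapping).** Symmetric groups of patches around the centers preserve this event under all difference-based updates.

**Step 3 (Margin).** In the wide regime, training is linear in $\Phi$. A high-degree monomial, placed on the experts aligned with $o_1$ or $o_2$, has margin about $1/(l\sqrt K)$.

**Step 4 (Interference).** A $D$-dimensional background perturbation moves any predictor learned from fewer than $D/100$ samples by about $D^{-1/2}$ times its norm. This outweighs the signal until $D$ is about $l^2K$.

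## Appendix C. Proof of Lemma 1

**Lemma C.1 (Full version of Lemma 1).** *Let $w\sim\mathcal N(0,\sigma_r^2I)$, $t_*=\sqrt\beta\,Q^{-1}(l/(4n))$ and $\pi_*=Q(t_*)$.*

*(a) We have $\pi_*\ge c/K$. On any input, conditionally on $\langle w,o_y\rangle\ge\sigma_rt_*$, the router selects $o_y$ with gate at least $1/(el)$ with probability at least $1/2$.*

*(b) For independent standard Gaussians $g_0,\dots,g_M$, uniformly for $\beta'$ in a compact subset of $(0,\infty)$,*

$$\mathbb P\big[g_0\ge\sqrt{\beta'}\max_{i\ge1}g_i\big]=O\big(M^{-\beta'}\log^{(\beta'-1)/2}(eM)\big).$$

*In particular, $\mathbb P[\max_b\langle w,o_b\rangle\ge\max_\mu\langle w,\mu\rangle]\le C/K$, where $\mu$ ranges over the centers.*

*Proof.* Mills' estimate $Q(t)\asymp e^{-t^2/2}/(1+t)$ for $t\ge0$ gives

$$\psi_{\beta'}(u):=Q\big(\sqrt{\beta'}\,Q^{-1}(u)\big)\asymp u^{\beta'}\log^{(\beta'-1)/2}(e/u)\tag{3}$$

for $u\le1/4$. For $1/4<u\le1$, both sides are of constant order, so (3) still holds.

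(a) The bound on $\pi_*$ follows from (3). Condition on $\langle w,o_y\rangle=\sigma_rt$ with $t\ge t_*>0$. A patch $q$ with $\langle q,o_y\rangle=r\le\rho$ scores at least as high as $o_y$ with probability

$$Q\Big(t\sqrt{\tfrac{1-r}{1+r}}\Big)\le\frac l{4n}.$$

By Markov's inequality, $l$ or more patches do so with probability at most $1/4$. Also, $\langle w,q-o_y\rangle$ has negative conditional mean and variance at most $\sigma_r^2$. So some patch exceeds the score of $o_y$ by more than $1$ with probability at most $n\sigma_r^2\le1/4$. Outside these two events, $o_y$ is selected with gate at least $1/(el)$.

(b) The probability equals $\mathbb E\,\psi_{\beta'}(Z/M)$, where $Z=M\min_{i\ge1}Q(g_i)$ satisfies $\mathbb P[Z>z]\le e^{-z}$. By (3),

$$\frac{\psi_{\beta'}(Z/M)}{\psi_{\beta'}(1/M)}=O\big(Z^{\beta'}(1+|\log Z|)^{|\beta'-1|/2}\big)=O(1+Z^{\beta'+1}).$$

The right side has bounded expectation. For the last claim, $o_b$ scores at least as high as all $\mu_{b,i}$ exactly when $\langle w,o_b\rangle\ge\sqrt\beta\max_i\langle w,e_{b,i}\rangle$. Take a union bound over $b$. ∎

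The second claim of Lemma 1 follows by using a background with at least $l$ copies of every center.

## Appendix D. Proofs of Theorems 2–5

### D.1 Proof of Theorem 2

**The distribution.** Give each center $\mu$ a two-dimensional subspace $V_\mu$. These subspaces are orthogonal to one another, to all centers, and to $o_1,o_2$. Thus $d=6M+2$.

Split the background into $2M$ groups of size at least $2l$, one per center. For a small $\nu>0$, the group of $\mu$ consists of patches

$$\sqrt{1-\nu^2}\,\mu+\nu u,$$

where the $u\in V_\mu$ are distinct unit vectors that include $l$ antipodal pairs. Every sample uses this background.

**The invariant.** Call a router $w$ *trapped at $\mu$* if

$$\sqrt{1-\nu^2}\,\langle w,\mu\rangle>\langle w,z\rangle\tag{4}$$

for $z=o_1$, for $z=o_2$, and for every patch $z$ of every other group.

In each antipodal pair of the group of $\mu$, one patch scores at least the left side of (4). A trapped router therefore selects only patches of this group. Their differences lie in $V_\mu$, which is orthogonal to $\mu$ and to every $z$ in (4). Adding such differences changes neither side of (4), and positive scaling preserves the inequality. By induction, the router stays trapped at $\mu$ forever.

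**The probability.** At $\nu=0$ the best center is almost surely unique. A router is then trapped unless some $o_b$ scores at least as high as every center. By Lemma C.1(b), it is trapped with probability at least $1-C/K$. This probability is also at least $c$, because the event

$$\sqrt{1-\rho^2}\,\langle w,e_{1,1}\rangle>2\max_b|\langle w,o_b\rangle|$$

suffices.

The inequalities (4) are strict and continuous in $\nu$. By Fatou's lemma, for small enough $\nu>0$ the trapping probability is at least $\max(1-2C/K,\,c/2)\ge e^{-C'/K}$. This choice of $\nu$ does not depend on $k$ or $m$.

All $k$ routers are therefore trapped with probability at least $e^{-C'k/K}$. On that event, the output on a fresh sample is independent of its label at every iteration, so the error is at least $1/2$. ∎

### D.2 Proof of Theorem 3

Embed the centers in dimension $d=\lceil C_1n/l\rceil$, with $C_1$ large. Take a base distribution whose fixed background consists of centers, each repeated at least $l$ times. Let $P=\lceil Kd\log(Kd)\rceil$, and draw independent uniform rotations $R_1,\dots,R_P$.

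A sample is a base sample rotated by $R_i$, where $i$ is uniform and independent of the label. The discriminative patterns are the $R_io_1$ and $R_io_2$.

Two patterns from different rotations have absolute inner product above $\rho$ with probability at most $2e^{-d\rho^2/2}$. The number of pairs is polynomial in $d$, since $K\le d^\beta$. For large $C_1$, all required separations therefore hold with probability at least $1/2$.

For $w\ne0$, let

$$B_w=\{R:\ \max_b\langle w,Ro_b\rangle\ge\max_\mu\langle w,R\mu\rangle\}.$$

The direction of $R^\top w$ is uniform, so Lemma C.1(b) gives $\mathbb P[R\in B_w]\le C/K$.

For $t$ given rotations, membership in $B_w$ is determined by the signs of $4Mt$ linear forms in $w$. By Lemma F.1(a,b), with probability at least $0.9$, every $B_w$ contains at most a fraction

$$\frac{2C}K+\frac{Cd\log(16MP+1)}P\le\frac{C'}K$$

of the $R_i$. Fix rotations with both properties.

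For any nonzero $w_1,\dots,w_k$, at least a $1-C'k/K$ fraction of the $R_i$ lie outside every $B_{w_s}$. For such $i$, no router selects the discriminative patch under either label. The conditional error is then at least $1/2$. ∎

### D.3 Proof of Theorem 4

**Coverage.** Let

$$S=\{s:\ \max_b\langle w_s^{(0)},o_b\rangle\ge\sigma_rt_*\}.$$

Call an input *covered* if at least $k\pi_*/4$ routers in $S$ initially select $o_y$ with gate at least $1/(el)$. By Lemma C.1(a) and Chernoff's bounds, a fixed input is uncovered with probability at most $e^{-k\pi_*/16}$. Likewise, $|S|>4k\pi_*$ has probability at most $e^{-2k\pi_*/3}$.

**Margin.** Choose a positive even degree $R\le C\delta\log2l$ with $\max(|\delta_d|,\rho)^R\le1/(200l)$. In the degree-$R$ component of the feature space, put

$$h=(o_1^{\otimes R}-o_2^{\otimes R})/\sqrt{\kappa_R}.$$

Then $1\le\|h\|^2\le CR^{3/2}$, and $\langle h,\phi(z)\rangle=\langle o_1,z\rangle^R-\langle o_2,z\rangle^R$. Hence $y\langle h,\phi(o_y)\rangle\ge0.995$, while $|\langle h,\phi(q)\rangle|\le1/(200l)$ on background patches.

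Suppose $|S|\le4k\pi_*$. The vector $U=(\mathbf 1[s\in S]\,h)_{s\le k}/(2\sqrt{k\pi_*}\,\|h\|)$ has norm at most one. With $\gamma=\sqrt{\pi_*}/(24l\|h\|)$,

$$y\langle U,\Phi(x)\rangle\ge\frac{\frac{k\pi_*}{12l}\mathbf 1[x\text{ covered}]-\frac{k\pi_*}{50l}}{2k\sqrt{\pi_*}\,\|h\|}\ge\gamma\Big(\mathbf 1[x\text{ covered}]-\frac14\Big).\tag{5}$$

Moreover, $\gamma^{-2}\le Cl^2K(\delta\log2l)^{3/2}$.

**Initial output.** Given all weights except the $a_{r,s}$, the value $f_0(x)$ is a centered Gaussian. Given the routers, its variance is a sum of $m$ independent terms with means at most $1/m$ and variances at most $3/m^2$. That sum exceeds $2$ with probability at most $3/m$. Hence $|f_0|\le C\sqrt{\log N}$ on all training inputs, except with probability $C/N$.

**Convergence.** Let $(x_t,y_t)$ be the sample used at step $t$, and define

$$v_t=\frac1{1+e^{y_tf(\theta_t,x_t)}},\qquad V=\sum_{t<N}v_t,\qquad W_t=\sum_{t'<t}v_{t'}y_{t'}\Phi(x_{t'}).$$

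Apply Lemma E.1 with $\zeta=1/N$. Since $y_tf(\theta_t,x_t)\le\log(1/v_t)$, it gives

$$y_t\langle W_t,\Phi(x_t)\rangle\le\log(1/v_t)+C\sqrt{\log N}.$$

Expand $\|W_{t+1}\|^2$, use $v\log(1/v)\le v\log N+1/N$, and sum over $t$. The result is

$$\|W_N\|^2\le CV\log N+2.$$

Let $Y$ count the uncovered training inputs. By (5), $\|W_N\|\ge\gamma(3V/4-Y)$. The two inequalities imply

$$V\le C(Y+\gamma^{-2}\log N).$$

A mistake at step $t$ forces $v_t\ge1/2$, and the sample at that step is independent of $\theta_t$. Thus $\mathbb E\,\mathrm{err}(\theta_\tau)\le2\,\mathbb EV/N$. Now use $\mathbb EY\le Ne^{-k\pi_*/16}$, and bound $V\le N$ on the exceptional events. This proves the pMoE bound.

For the CNN, choose $R$ with $n$ in place of $l$, and take $U=h/\|h\|$. Then $y\langle U,\Phi(x)\rangle\ge1/(2n\|h\|)$ on every input. The same argument applies with $Y=0$. ∎

### D.4 Proof of Theorem 5

We treat both models together.

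- For pMoE, set $\gamma^2=1/(l^2K)$ and $\nu^2=1/(2L)$.
- For the CNN, set $\gamma=1/n$ and $\nu^2=1/2$.

Let $D=\lfloor c_1\nu^4/\gamma^2\rfloor$, where $c_1$ is a small constant chosen below. The constants $c,C$ in this proof do not depend on $c_1$.

By making the constant in the theorem small enough, we may assume that $N\le D/100$ and that $D$ exceeds any prescribed constant. We have $\gamma^{-2}\ge c\nu^{-8}$, which for pMoE follows from $K\ge n/l$. Hence $D+1\ge cc_1\nu^{-4}$. We may therefore also assume that $(\log D)/(\nu\sqrt D)$ is as small as needed.

**The distribution.** Take the vectors $\chi^1,\dots,\chi^{D^2}$ of Lemma E.2 and orthonormal vectors $\omega^1,\dots,\omega^{D^2}$. Place the two families in subspaces orthogonal to each other, to the centers, and to $o_1,o_2$. Each sample draws

$$\xi=(\pm\chi^j\pm\omega^j)/\sqrt2,$$

with a uniform index $j$ and independent uniform signs. Its background patches have the form $\sqrt{1-\nu^2}\,\mu+\nu\xi$. For pMoE, every center $\mu$ is used at least $l$ times. For the CNN, one center is used $n-1$ times.

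**The discriminative patch has little weight.** The best center $\mu_s$ of initial router $s$ does not depend on $\xi$. Put $q_s(\xi)=\sqrt{1-\nu^2}\,\mu_s+\nu\xi$. The router gives a weight $G_s(x)\in[0,1]$ to $o_y$ and the remaining weight to copies of $q_s(\xi)$. The CNN fits this description with $G_1=1/n$. For every fixed input, we claim

$$\mathbb E\,\hat G(x)^2\le C\gamma^2,\qquad\text{where }\hat G(x)^2=\frac1k\sum_sG_s(x)^2.\tag{6}$$

This is immediate for the CNN. For pMoE, selecting $o_b$ requires

$$\big\langle w,(1-\rho\sqrt{1-\nu^2})o_b-\nu\xi\big\rangle\ge\sqrt{(1-\nu^2)(1-\rho^2)}\,\max_i\langle w,e_{b,i}\rangle.$$

This is the event of Lemma C.1(b) with

$$\beta'=\frac{(1-\nu^2)(1-\rho^2)}{(1-\rho\sqrt{1-\nu^2})^2+\nu^2}\in\big[\max(c,\beta-C\nu^2),\ \beta\big].$$

Since $\nu^2\log M\le1$, its probability is at most $C/K$.

Moreover, $G_s\le e/l$ unless $\langle w,o_y-q\rangle>1$ for every background patch $q$. That event has probability at most $Q(1/(2\sigma_r))\le e^{-n^2/2}\le C\gamma^2$. This proves (6).

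**Background-only quantities.** Define

$$\bar\Phi(\xi)=k^{-1/2}\big(\phi(q_s(\xi))\big)_{s\le k},\qquad\bar f_0(\xi)=\lambda\sum_sF_s^{(0)}(q_s(\xi)).$$

By (6) and the independence of the centered weights $a_{r,s}$,

$$\|\Phi(x)-\bar\Phi(\xi)\|\le\sqrt2\,\hat G(x),\qquad\mathbb E\big(f_0(x)-\bar f_0(\xi)\big)^2\le C\lambda^2\gamma^2,\qquad\mathbb E\bar f_0(\xi)^2\le\lambda^2.\tag{7}$$

Also $\langle\bar\Phi(\xi),\bar\Phi(\xi')\rangle=\Gamma_\nu(\langle\xi,\xi'\rangle)$, where

$$\Gamma_\nu(u)=\Gamma(1-\nu^2+\nu^2u)=\sum_{j\ge0}b_ju^j.$$

The $b_j$ are nonnegative and sum to $1/2$. We have $b_0\ge1/8$. Since $\Gamma'(u)\ge u/(2\pi\sqrt{1-u^2})$ on $[0,1)$, we also have $b_1\ge\nu/18$.

**The learned predictor.** Let $A_i=\sum_t\alpha_{t,i}$, summed up to the output iterate, and let $W=\sum_iA_i\Phi(x_i)$. Write the training perturbations as $\xi_i=(\chi_i+\omega_i)/\sqrt2$, with the signs absorbed. Put $\bar G_i=k^{-1}\sum_sG_s(x_i)\le\hat G(x_i)$.

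Because $\langle o_b,q_s(\xi)\rangle$ does not depend on $\xi$,

$$H(\xi):=\langle W,\bar\Phi(\xi)\rangle=\sum_iA_i\big[(1-\bar G_i)\Gamma_\nu(\langle\xi_i,\xi\rangle)+r_i\big],\tag{8}$$

where $r_i$ does not depend on $\xi$ and $|r_i|\le\bar G_i/2$.

**Six test inputs.** Draw a fresh $\xi=(\chi+\omega)/\sqrt2$, and set $\xi'=(\chi-\omega)/\sqrt2$. Each of $\xi,\xi',-\xi$ has the law of a fresh perturbation. Pair each with both labels. Each of the following events has probability at least $0.99$.

1. The training indices and the test index are distinct, and the matrix with rows $\chi_i$ has singular values in $[1/2,2]$. This is Lemma E.2(c).
2. $\sum_i\hat G(x_i)^2\le1/4$. This follows from (6) and Markov's inequality, for small $c_1$.
3. The vector $v=\sum_iA_i(1-\bar G_i)\chi_i$ satisfies $|\langle v,\chi\rangle|\ge\|v\|/(400\sqrt D)$. This is Lemma E.2(b), since $v$ is independent of the test draw.
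4. On all six inputs, $\hat G\le C\gamma$, $|f_0-\bar f_0|\le C\lambda\gamma$ and $|\bar f_0|\le C\lambda$. This follows from (6) and (7).
5. Lemma E.1 holds on the six inputs with error at most $\lambda\gamma$.
6. $|\bar f_0(\xi)-\bar f_0(\xi')|\ge c\lambda\nu$.

To verify event 6, condition on the routers and the test draw. Write $q=q_s(\xi)$ and $q'=q_s(\xi')$. The vectors $q+q'$ and $q-q'$ are orthogonal, and $\|q-q'\|=\sqrt2\nu$. Whenever $\langle w,q+q'\rangle\ge0$,

$$|\mathrm{ReLU}(\langle w,q\rangle)-\mathrm{ReLU}(\langle w,q'\rangle)|\ge|\langle w,q-q'\rangle|/2.$$

So each neuron independently has squared difference at least $\nu^2/(2m)$ with probability above $0.15$. Except with probability $e^{-cm}$, the difference in event 6 is then a centered Gaussian in the $a_{r,s}$ with variance at least $\lambda^2\nu^2/20$. Event 6 follows.

Assume from now on that all six events hold.

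**The background output controls $\|W\|$.** Put $u_i=\langle\xi_i,\xi\rangle=\langle\chi_i,\chi\rangle/2$. Event 1 gives $\sum_iu_i^2\le1$, and Lemma E.2(a) gives $u_i^2\le C(\log D)/D$. Events 1 and 2 give $\|v\|\ge\|A\|/4$.

We have $|\Gamma_\nu(u)-\Gamma_\nu(-u)-2b_1u|\le|u|^3$. By (8) and event 3,

$$|H(\xi)-H(-\xi)|\ge b_1|\langle v,\chi\rangle|-C\|A\|\frac{\log D}D\ge\frac{c\nu\|A\|}{\sqrt D}.\tag{9}$$

Equation (8) and the Cauchy–Schwarz inequality also give

$$\Big|H(\xi)-b_0\sum_iA_i\Big|\le\sum_i|A_i|\big(|u_i|/2+\bar G_i\big)\le\|A\|.\tag{10}$$

The Gram matrix of the $\xi_i$ has unit diagonal and norm at most $5/2$. By the Schur product theorem, so do its entrywise positive integer powers. Expanding $\Gamma_\nu$, and then using (7) and event 2, gives $\|W\|\le|\sum_iA_i|+3\|A\|$. Combining this with (9) and (10),

$$\|W\|\le\frac{C\sqrt D}\nu\max\big(|H(\xi)|,|H(-\xi)|\big).\tag{11}$$

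**One of the six inputs is misclassified.** By (7) and events 4 and 5, the network output on each test input differs from $\bar f_0+H$ by at most

$$\Delta:=C\gamma(\lambda+\|W\|)>0.$$

Suppose all six inputs are classified correctly. The quantity $\bar f_0+H$ does not depend on the label, so $|\bar f_0+H|\le\Delta$ at each of $\xi,\xi',-\xi$.

Event 1 and (8) give $H(\xi)=H(\xi')$. Event 6 then yields $\lambda\le C\Delta/\nu$. By event 4, $|H(\pm\xi)|\le C\Delta/\nu$. Substituting into (11),

$$\Delta=C\gamma(\lambda+\|W\|)\le\frac{C'\gamma\sqrt D}{\nu^2}\,\Delta\le C'\sqrt{c_1}\,\Delta.$$

This is a contradiction for small $c_1$.

With probability at least $0.94$, one of the six inputs is therefore misclassified. Their average error has the same expectation as the test error, which is thus at least $0.94/6>1/7$. ∎

## Appendix E. Lemmas Used to Prove Theorems 4 and 5

**Lemma E.1 (Linearization with hard routing).** *Let $X$ be a set of at most $N+6$ inputs that contains the training inputs and is independent of the initialization. Let $0<\zeta<1$, and let $m$ exceed a fixed polynomial in $k,n,N,\Lambda,1/\sigma_r,1/\zeta$. With probability at least $1-\zeta$, every run of the form (2) satisfies*

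$$\Big|f(\theta_t,x)-f_0(x)-\sum_{t'<t}\sum_i\alpha_{t',i}\langle\Phi(x_i),\Phi(x)\rangle\Big|\le\zeta$$

*for all $t$ and all $x\in X$.*

*Proof.* Write $\mathsf P$ for a fixed polynomial in the listed parameters and $\log m$, which may change between occurrences. Let $z,z'$ range over the at most $n(N+6)$ patches in $X$. Put $I_{r,s}(z)=\mathbf 1[\langle w_{r,s}^{(0)},z\rangle\ge0]$. Each of the following statements holds for all its indices with probability at least $1-\zeta/4$.

(i) $|a_{r,s}|\le\mathsf P$ and $|F_s^{(0)}(z)|\le\mathsf P$, by Gaussian tails and Chebyshev's inequality. By (2), each neuron then moves by at most $\Lambda|a_{r,s}|/(\lambda m)\le\mathsf P/m$ in total.

(ii) For each $z$, at most $\mathsf P\sqrt m$ neurons have an initial preactivation within that distance of zero. This follows from Markov's inequality, because preactivations have density at most $\sqrt m$.

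(iii) By Chebyshev's inequality,

$$\Big|\frac km\sum_ra_{r,s}^2I_{r,s}(z)I_{r,s}(z')\langle z,z'\rangle-\Gamma(\langle z,z'\rangle)\Big|\le\frac{\mathsf P}{\sqrt m}.$$

(iv) $|\langle w_s^{(0)},z-z'\rangle|\ge\|z-z'\|/\mathsf P$ whenever $z\ne z'$, by the Gaussian density bound.

By (i), $|F_s^{(t)}(z)|\le\mathsf P$ at all times. By (1) and (2), each router therefore moves by at most $\mathsf P/m$. For large $m$, (iv) shows that the order of distinct patches never changes. The selected patches stay the same, and each gate changes by at most $\mathsf P/m$.

By (i) and (ii),

$$F_s^{(t)}(z)-F_s^{(0)}(z)=\sum_ra_{r,s}I_{r,s}(z)\langle w_{r,s}^{(t)}-w_{r,s}^{(0)},z\rangle+O(\mathsf P/\sqrt m).$$

Insert the updates (2), and replace the gates and activation indicators in them by their initial values. By (ii) and the gate bound, this costs another $O(\mathsf P/\sqrt m)$. By (iii), the right side becomes

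$$\frac1{\lambda k}\sum_{t'<t}\sum_i\alpha_{t',i}\sum_{j\in J_s(x_i)}G_{j,s}(x_i)\,\Gamma(\langle x_i^{(j)},z\rangle)+O(\mathsf P/\sqrt m).$$

Substituting into the definition of $f$ proves the claim with error $\mathsf P/\sqrt m$. This is at most $\zeta$ for polynomially large $m$. For the CNN, the steps about routers are omitted. ∎

**Lemma E.2 (A finite family of perturbations).** *For all large $D$, there are unit vectors $\chi^1,\dots,\chi^{D^2}\in\mathbb R^D$ with the following properties.*

*(a) $\langle\chi^i,\chi^j\rangle^2\le10(\log D)/D$ for $i\ne j$.*

*(b) For every $v$, at least $99\%$ of the indices satisfy $|\langle v,\chi^j\rangle|\ge\|v\|/(400\sqrt D)$.*

*(c) Let $N\le D/100$, and draw indices $j_0,\dots,j_N$ independently and uniformly. With probability at least $0.99$, they are distinct and the matrix with rows $\chi^{j_1},\dots,\chi^{j_N}$ has all $N$ singular values in $[1/2,2]$.*

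*Proof.* Draw the vectors independently and uniformly from the sphere.

Property (a) holds with probability $1-o(1)$, by the spherical tail bound $2e^{-Dt^2/2}$ and a union bound.

For (b), take $v$ of unit norm. The excluded slab has spherical measure at most $1/400$. Membership of $t$ given points in it depends on the signs of $2t$ affine functions of $v$. By Lemma F.1(a,b), with probability at least $0.9$, every such slab contains at most a fraction $1/200+O((\log D)/D)$ of the vectors.

For (c), it suffices to take $N=\lfloor D/100\rfloor$. The indices collide with probability at most $10^{-4}$. Given distinct indices, the rows are normalized independent Gaussian vectors. Their norms before normalization are all $(1+o(1))\sqrt D$ with probability $1-o(1)$. Lemma F.1(c) then gives the singular value bounds with probability $1-o(1)$. By Markov's inequality, (c) holds for at least $98\%$ of the families.

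Some family therefore has all three properties. ∎

## Appendix F. Auxiliary Lemmas

**Lemma F.1 (Standard facts).**

*(a) Any $h$ affine functions on $\mathbb R^d$ realize at most $(2h+1)^d$ sign vectors in $\{-,0,+\}^h$.*

*(b) (Relative Vapnik–Chervonenkis inequality; see Boucheron et al., 2005, Section 5.1.) Suppose a class of sets cuts out at most $\mathcal S(t)$ subsets of any $t$ points. For $t$ i.i.d. points, with probability at least $0.9$, every set $B$ in the class has empirical frequency at most $2\,\mathbb P(B)+4\log(40\,\mathcal S(2t))/t$.*

*(c) (Davidson and Szarek, 2001.) For $N\le D$, the singular values of an $N\times D$ standard Gaussian matrix lie in $[\sqrt D-\sqrt N-t,\ \sqrt D+\sqrt N+t]$ with probability at least $1-2e^{-t^2/2}$.*
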